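# Counting Stationary Points in Three Formulations of Attacks on Random Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Balaprakash, and Leyffer compare three formulations of optimization problems that contain a ReLU network: embedded, complementarity-constrained, and mixed-integer. We ask how many stationary points the first two have on a typical instance, and how much it matters which one a solver returns. We answer both questions for minimum-norm attacks on Gaussian networks of any fixed depth, with hidden widths of order $n$ and input dimension at least $n$. For an explicit $k$ of order $\sqrt n$, the embedded formulation has $3^{(1+o(1))k}$ stationary points in a large ball around the input. All are in general position, yet only $2^{(1+o(1))k}$ are strongly stationary for the complementarity formulation. We find the sharp optimality gaps of the worst and of a typical local minimizer, and the smallest KKT residual attainable in the embedded formulation. We also show that the smallest branch-and-bound tree for the mixed-integer formulation has $\exp(\Theta(n^{2/3}))$ nodes.

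## 1 Introduction and Background

Given a network, an input $\bar x\in\mathbb R^d$, and a polyhedron $Y\subset\mathbb R^m$ of target outputs, the minimum-norm attack problem is

$$\operatorname*{minimize}_u\ \tfrac12|u|^2\quad\text{subject to}\quad F(u):=\mathrm{DNN}(\bar x+u)\in Y. \tag{1}$$

Here $|\cdot|$ is the Euclidean norm. With $t^+=\max(t,0)$, the network is

$$y^0=\bar x+u,\qquad z^\ell=W^\ell y^{\ell-1}+b^\ell,\qquad y^\ell=(z^\ell)^+,\qquad F=z^{L+1}.$$

For a classifier, $Y$ requires one output to exceed the others by a given margin.

Yang, Balaprakash, and Leyffer [1] solve (1), with additional pixel bounds, in three ways. They embed the network in a nonlinear program, lift it to a mathematical program with complementarity constraints (MPCC), and lift it to a mixed-integer program (MIP). In their experiments the embedded solves have trouble converging, the MPCC solves return points slightly worse than optimal, and the MIP solves time out as the width grows.

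Theorem 2 of [1] states that, under a general position hypothesis, stationarity of the embedded problem is equivalent to strong stationarity of the MPCC. Only one direction holds. For example, the origin is Clarke stationary for minimizing $x/2-x^+$, but it is not strongly stationary. This raises the question of how far apart the two notions are on a typical network. We study it in the following model.

**Assumption 1.**

1. The depth $L\ge1$, the number of outputs $m$, and the polyhedron $Y\ne\mathbb R^m$ are fixed, and $Y$ has nonempty interior.
2. The hidden widths satisfy $n\le n_\ell\le C_0n$ with $C_0$ fixed and $n\to\infty$. Also $d\ge n$ and $|\bar x|=\sqrt d$.
3. The parameters are independent centered Gaussians. The variance is $1/d$ in $W^1$, $2/n_{\ell-1}$ in $W^\ell$ for $\ell\ge2$, and a fixed $\beta^2\ge0$ in the biases.

Let $\Delta=\operatorname{dist}(F(0),Y)$ and $v_\ell=1+\ell\beta^2$, and put

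$$k=\frac{\Delta}{\sqrt2\,\pi}\sum_{\ell=1}^L\sqrt{\frac{n_\ell}{v_\ell}},\qquad \gamma=\frac{\Delta}{\sqrt2\,\pi}\sum_{\ell=1}^L\frac1{\sqrt{n_\ell v_\ell}}. \tag{2}$$

Let OPT be the norm of an optimal attack, which turns out to be $\Delta+o(1)$. We consider all points in the much larger ball $|u|\le\rho:=n^\alpha$, for any fixed $\alpha\in(0,1/2)$.

All results hold under Assumption 1 with probability tending to one, conditionally on $\Delta>0$. Given the hidden layers, $F(0)$ is Gaussian with covariance $(v_{L+1}+o(1))I$. At an arbitrarily small cost in probability, we may therefore assume that $|F(0)|$ and $1/\Delta$ are bounded by a constant. Constants $C$ do not depend on $n$ or $d$, and $\tilde O$ hides powers of $\log n$.

**Outline and Contributions.** Section 2 reduces (1) to weakly coupled scalar problems, one for each neuron near its kink.

Section 3 treats the embedded formulation. It has $3^{(1+o(1))k}$ stationary points, all in general position (Theorem 1). The smallest KKT residual that can be formed from a backpropagated Jacobian is $(1+o(1))\Delta\sqrt{\gamma/3}$ (Theorem 2).

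Section 4 treats the lifted formulations. The MPCC has $2^{(1+o(1))k}$ strongly stationary points. The worst has relative gap $(1+o(1))\gamma$, and almost all have half that gap (Theorem 3). One explicit convex quadratic program attains a gap of smaller order (Proposition 4). Branch and bound needs $\exp(\Theta(n^{2/3}))$ nodes, even to certify a fixed fraction of OPT (Theorem 4).

**Related Work.** Daniely and Schacham [2], Bubeck et al. [3], Bartlett et al. [4], and Montanari and Wu [5] show that random networks have small adversarial perturbations that gradient methods find. Daniely and Mehalel [6] treat convolutional networks. The closest work is [4], which shows that a random deep ReLU network is nearly linear around its input. At that accuracy (1) looks like a convex problem with one solution. Our results concern the next order.

Di Lillo [7] counts critical points of infinitely wide networks under a smoothness condition that excludes ReLU. Hardness is known for testing stationarity in the worst case [8] and for verification under parameter noise [9]. We know of no published count of the stationary points of (1).

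Strong stationarity is due to Scheel and Scholtes [10], and the MIP follows Fischetti and Jo [11]. Our normal form is a version of the abs-normal form [12], whose relation to MPCCs is developed in [13]. We borrow a sign symmetry from Hanin and Nica [14], Gaussian conditioning as used in [5], the net argument for restricted isometries [15], and the classical idea of counting assignments per leaf of a search tree [16].

## 2 Modeling the Attack Problem Near Its Base Point

### 2.1 Notions of Stationarity

Number the $N$ hidden neurons in layer order. Neuron $i$ is *biactive* if $z_i=0$. A gate vector $\kappa\in[0,1]^N$ is *admissible* at $u$ if $\kappa_i=1$ when $z_i>0$ and $\kappa_i=0$ when $z_i<0$. Put

$$J_\kappa=W^{L+1}\operatorname{diag}(\kappa^L)W^L\cdots\operatorname{diag}(\kappa^1)W^1 .$$

For $\lambda\in\mathbb R^m$, backpropagation gives $\omega^L=(W^{L+1})^T\lambda$ and $\omega^\ell=(W^{\ell+1})^T\operatorname{diag}(\kappa^{\ell+1})\omega^{\ell+1}$.

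**Definition 1.** Let $u$ be feasible, and let $\lambda$ range over the normal cone of $Y$ at $F(u)$. The point $u$ is

1. *stationary* if $-u\in\operatorname{conv}\{J_\kappa^T\lambda:\kappa\text{ admissible}\}$ for some $\lambda$;
2. *gate stationary* if $-u=J_\kappa^T\lambda$ for some $\lambda$ and one admissible $\kappa$;
3. *strongly stationary* if, in addition to 2, $\omega_i\ge0$ at every biactive neuron.

Condition 2 is the product form used in [1]. Condition 3 is strong stationarity for the MPCC with constraints $0\le y_i\perp y_i-z_i\ge0$, whose multipliers are $(1-\kappa_i)\omega_i$ and $\kappa_i\omega_i$. It is the KKT condition of the convex program that fixes the branch of each nonbiactive neuron and drops complementarity at the others. It therefore implies local minimality.

### 2.2 An Exact Normal Form

Let $g=z(0)$, $r_i=|g_i|$, $s_i=1_{g_i>0}$, and $\sigma_i=1-2s_i$. Set $\zeta_i=\sigma_iz_i$, so that $\zeta_i>0$ means that neuron $i$ has switched. Since $y_i=s_iz_i+\zeta_i^+$, we have for every $u$

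$$\zeta=-r+Au+B\zeta^+,\qquad F=F_0+Ju+V\zeta^+, \tag{3}$$

where $F_0=F(0)$. Explicitly, stack the layers as $z=W_{\rm in}y^0+W_{\rm hid}y+b$ and $F=W_{\rm out}y+b^{L+1}$. With $D=\operatorname{diag}(s)$,

$$\hat A=(I-W_{\rm hid}D)^{-1}W_{\rm in},\qquad \hat B=(I-W_{\rm hid}D)^{-1}W_{\rm hid},$$

$$A=\operatorname{diag}(\sigma)\hat A,\quad B=\operatorname{diag}(\sigma)\hat B,\quad J=W_{\rm out}D\hat A,\quad V=W_{\rm out}(I+D\hat B).$$

The matrix $B$ is strictly block lower triangular. We write $P=\binom JA$ and $R=\binom VB$. Subscripts select rows of $A$ and $B$, and columns of $V$.

Replace the gates by $\theta_i=|\kappa_i-s_i|$. Admissibility then means $\theta_i=1$ for $\zeta_i>0$ and $\theta_i=0$ for $\zeta_i<0$. With $\circ$ denoting the entrywise product, differentiation of (3) gives

$$J_\kappa^T\lambda=J^T\lambda+A^T\nu,\qquad \nu=\theta\circ\omega,\qquad \omega=V^T\lambda+B^T\nu. \tag{4}$$

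We denote the solution of this triangular system by $\nu(\theta,\lambda)$.

Let $\Pi$ be the projection onto $Y$, and define

$$F_*=\Pi F_0,\quad \lambda_*=F_0-F_*,\quad u_*=-J^T\lambda_*,\quad h=-r+Au_*,\quad a=V^T\lambda_* .$$

Note that $|\lambda_*|=\Delta$. We will see that $\zeta_i$ behaves like a critical point of

$$\psi_i(t)=\tfrac12(t-h_i)^2+a_it^+ .$$

The critical points are $h_i$ if $h_i<0$, $h_i-a_i$ if $h_i>a_i$, and $0$ if $h_i$ lies between $0$ and $a_i$. Two sets of neurons matter:

$$\mathcal T=\{i:0<h_i<a_i\},\qquad \mathcal B=\{i:a_i<h_i<0\}.$$

For a *trapped* neuron $i\in\mathcal T$, the only critical point is a minimum at the kink. For a *bistable* neuron $i\in\mathcal B$, two local minima are separated by a local maximum at the kink. The two minimum values differ by $|a_i|o_i$, where $o_i=|h_i-a_i/2|$. Every other neuron with $h_i\notin\{0,a_i\}$ has one critical point, which is not at the kink.

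### 2.3 Estimates for Random Networks

The following proposition contains the probabilistic part of the analysis. Put $\epsilon_j=\sqrt{j/n}\,\log n$.

**Proposition 1.**

(a) *We have $\|P\|,\|R\|\le C$. For every $j$, each submatrix of $PP^T-I$ or of $R$ with at most $j$ rows and $j$ columns has norm at most $\epsilon_j$.*

(b) *For every $t\ge n^{-3/4}$, at most $Cnt$ neurons have $\min\{r_i,|h_i|,|h_i-a_i|,o_i\}\le t$.*

(c) *Both $|\mathcal T|$ and $|\mathcal B|$ equal $(1+o(1))k$, and*

$$\sum_{i\in\mathcal B}|a_i|o_i=(1+o(1))\Delta^2\gamma,\qquad \sum_{i\in\mathcal T}\min(h_i,a_i-h_i)^2=(1+o(1))\frac{\Delta^2\gamma}3 .$$

*Proof. Step 1: freezing the gates.* Fix a pattern $s$ with an active neuron in every layer, and consider the linear network with gates $s$. Let $\Omega=\operatorname{diag}(\Omega_1,\dots,\Omega_L)$ be orthogonal and commute with $D$, and set $\Omega_0=I$, $\Omega_{L+1}=I$. The substitution

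$$W^\ell\mapsto\Omega_\ell W^\ell\Omega_{\ell-1}^T,\qquad b^\ell\mapsto\Omega_\ell b^\ell$$

preserves the law of the parameters and fixes $F_0$ and $J$. It maps $(g,\hat A,\hat B,V)$ to $(\Omega g,\Omega\hat A,\Omega\hat B\Omega^T,V\Omega^T)$.

The entries of $g$ are almost surely nonzero. So exactly one diagonal sign matrix $\Omega$ makes their signs agree with $s$, and agreement is the event that the ReLU network has pattern $s$. Hence $s$ has probability $2^{-N}$. Moreover, the network conditioned on $s$ is obtained by drawing unconditioned parameters and applying that sign matrix.

We may thus take $s$ deterministic, with $n_\ell/2+O(\sqrt{n\log n})$ active neurons in layer $\ell$, and apply the sign change at the end. It affects neither (a) nor (b). The active neurons of a layer form a *group*, as do the inactive ones. Each group can be rotated separately without changing the law.

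*Step 2: proof of (a).* The weight matrices have bounded norms, and hence so do $P$ and $R$. The squared norm of a row of $\hat A$, or of $J^T\lambda$ for a fixed unit $\lambda$, is a product of at most $L+1$ independent scaled chi-squared variables. Chi-squared tail bounds and polarization show that $JJ^T-I$ and all diagonal entries of $\hat A\hat A^T-I$ are $O(\sqrt{\log n/n})$.

Split $PP^T$ and $R$ into blocks by groups, with the outputs as one more index set. The diagonal blocks of $\hat B$ vanish. In a bilinear form on an off-diagonal block, rotation invariance lets us replace one unit vector by a uniform unit vector in dimension at least $n/3$. The same holds for a quadratic form on a diagonal block of $\hat A\hat A^T$.

By concentration on the sphere, on the event of bounded norms, such a form deviates by more than $t$ with probability at most $2e^{-nt^2/C}$. The deviation is from $0$ in the first case and from the mean diagonal entry in the second. Take $t=C'\sqrt{j\log n/n}$. A union bound over $j$ and over the at most $(CN)^{2j}$ pairs in $1/4$-nets of $j$-sparse unit vectors proves (a).

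*Step 3: a Gaussian representation.* Put $\Xi=\hat AJ^T-DV^T$ and $c=g-\Xi\lambda_*$. After the sign change, $c_i=h_i$ if $s_i=0$ and $c_i=a_i-h_i$ if $s_i=1$. The statements in (b) and (c) are invariant under $h_i\mapsto a_i-h_i$, so we may replace $h$ by $c$.

For a group $\Gamma$ in layer $\ell$, let $X_\Gamma$ have rows $(g_i,\sqrt{n_\ell}\,V_i^T,\sqrt{n_\ell}\,\Xi_i)$, $i\in\Gamma$. We claim that, in probability,

$$X_\Gamma^TX_\Gamma/|\Gamma|=\Sigma_\ell+o(1). \tag{5}$$

Here $\Sigma_\ell$ is a bounded random matrix, common to both groups of the layer, with leading block $\operatorname{diag}(v_\ell,2I_m)$.

To prove this, write $W=W^\ell$, $g^\ell=Wy+b^\ell$, $\hat A^\ell=W\Lambda$, and $J=ZW\Lambda$. The quantities $y$ and $\Lambda$ depend only on earlier layers, and $Z=V^\ell D^\ell$ depends only on later layers. The chi-squared calculation gives $V_\Gamma V_\Gamma^T=I+o(1)$ for each group, and in particular $ZZ^T=I+o(1)$.

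Let $\Pi_Z$ project onto the $m$-dimensional row space of $Z$. Let $W'=(I-\Pi_Z)W+\Pi_ZW''$, where $W''$ is an independent copy of $W$. Then $W'$ has the law of $W$ and is independent of $\Pi_ZW$ and all other parameters. In probability, with errors measured in norm,

$$g^\ell=W'y+b^\ell+\Pi_Z(W-W')y=W'y+b^\ell+O(1),$$

$$\Xi^\ell=(I-\Pi_Z)W'\Lambda J^T+Z^T\big((ZZ^T)^{-1}JJ^T-I\big)=W'\Lambda J^T+o(1).$$

Given $y,\Lambda,J,V^\ell$, the rows of $(W'y+b^\ell,\sqrt{n_\ell}\,W'\Lambda J^T)$ are i.i.d. centered Gaussians with bounded covariance. Their first coordinate has variance $v_\ell+o(1)$, by induction on $\ell$. The law of large numbers gives (5).

By rotation invariance, the polar factor of $X_\Gamma$ may be taken to be a uniform orthonormal frame. Multiplying this frame by the square root of an independent Wishart matrix produces a standard Gaussian matrix $G_\Gamma$. Thus $X_\Gamma=G_\Gamma T_\Gamma$, where $T_\Gamma^TT_\Gamma=\Sigma_\ell+o(1)$.

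*Step 4: proof of (b) and (c).* We use the relative Vapnik–Chervonenkis inequality [17, Theorem 5.1]. For $j$ independent points with law $\mu$ and a fixed class of finite VC dimension, with probability tending to one, every set $E$ in the class contains

$$j\mu(E)+O\big(\sqrt{j\mu(E)\log j}+\log j\big)$$

of the points. Apply it to the rows of $G_\Gamma$ and to Boolean combinations of boundedly many inequalities of degree at most two. This class is closed under linear substitutions, so $T_\Gamma$ and $\lambda_*$ may be treated as constants.

Each quantity in (b) is the absolute value of a linear form of variance $v_\ell+o(1)$. The corresponding slab has measure $O(t)$, which proves (b).

The contribution of layer $\ell$ to a statistic in (c) is $\sum_i f(\sqrt{n_\ell}\,c_i,\sqrt{n_\ell}\,a_i)$, divided by $n_\ell$ for the two weighted sums. Here $f$ is piecewise constant or quadratic and vanishes unless its first argument lies between zero and its second. Its support has Gaussian measure $O(n^{-1/2})$. By (a), we may truncate $f$ at height $C\log^2n$. Integrating over level sets replaces the sum by its Gaussian expectation, with error $\tilde O(n^{1/4})$.

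After the sign change, the Gaussian law of a group is twice its restriction to $g_i>0$ or to $g_i<0$. Each group has $(1/2+o(1))n_\ell$ members. Substitute $g_i=t/\sqrt{n_\ell}$. By (5) and dominated convergence, the two half-line integrals combine into an integral over $\mathbb R$. The convergence is uniform over the bounded range of $\Sigma_\ell$ and $\lambda_*$, by compactness. In the combined integral the translation by $\sqrt{n_\ell}\,\Xi_i\lambda_*$ has no effect. The sum is therefore

$$(1+o(1))\sqrt{\frac{n_\ell}{2\pi v_\ell}}\ \mathbb E\int_{\mathbb R}f(t,\xi)\,dt,\qquad \xi\sim N(0,2\Delta^2).$$

For the four statistics the integrals are $\xi^+$, $(-\xi)^+$, $((-\xi)^+)^3/4$, and $(\xi^+)^3/12$. Since $\mathbb E\,\xi^+=\Delta/\sqrt\pi$ and $\mathbb E(\xi^+)^3=4\Delta^3/\sqrt\pi$, (c) follows. ∎

### 2.4 Reduction to the Neurons Near Their Kinks

Let $S=\{i:\zeta_i\ge0\}$. Since $\zeta_i^+\le|\zeta_i+r_i|$, induction over the layers in (3) gives $|\zeta+r|\le C|u|$. If $|S|\ge\sqrt n$, Proposition 1(b) shows that half the members of $S$ have $r_i\ge|S|/(Cn)$. Consequently

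$$|r_S|+|\zeta^+|\le2|(\zeta+r)_S|\le C|u|,\qquad |S|\le\max\{\sqrt n,\ C(n|r_S|)^{2/3}\}. \tag{6}$$

A *pruned* system is obtained from (3) and (4) by setting some columns of $R$ to zero. Inequality (6) and the next lemma hold for pruned systems with the same proofs and constants.

Let $(\theta,\nu)$ be a convex combination of pairs $(\theta',\nu(\theta',\lambda))$ with $\theta'$ admissible at $u$. Put $\omega=V^T\lambda+B^T\nu$ and

$$e=u+J^T\lambda+A^T\nu,\qquad \mathrm{res}=|e|+|F-\Pi(F+\lambda)| .$$

The point $u$ is stationary exactly when $\mathrm{res}=0$ for some such choice.

**Lemma 1.** *Suppose that $|u|\le\rho$ and $\mathrm{res}\le n^{-1/4}\log n$. Then*

$$|S|=\tilde O(\sqrt n),\qquad |\lambda-\lambda_*|+|\nu|+|\zeta^+|=\tilde O(n^{-1/4}).$$

*For every admissible $\theta'$ and every set $T$ of $\tilde O(\sqrt n)$ neurons,*

$$|\nu(\theta',\lambda)-\theta'\circ a|+|(\omega-a)_T|+|(\zeta-h+\theta\circ a-Ae)_T|=\tilde O(n^{-1/2}). \tag{7}$$

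*Furthermore, every local minimizer with $|u|\le\rho$ is stationary.*

*Proof.* Let $j=|S|+m$. By (6), $j=O(n^{2(1+\alpha)/3})$, so $\epsilon_j=o(1)$. Each $\nu(\theta',\lambda)$ is supported on $S$. By (4) and Proposition 1(a), its norm is at most $2\epsilon_j|\lambda|$, and the same holds for $\nu$. From (3),

$$F+\lambda-F_0=(I-JJ^T)\lambda-JA^T\nu+V\zeta^++Je. \tag{8}$$

Since $|\zeta^+|\le C|u|\le C(|\lambda|+|e|)$, the right side is $O(\epsilon_j|\lambda|+|e|)$. The map $I-\Pi$ is nonexpansive, so $|\lambda-\lambda_*|=O(\epsilon_j|\lambda|+\mathrm{res})$. Thus $\lambda$ and $u$ are bounded.

The first equation of (3) now gives $|(\zeta+r)_S|=O(\epsilon_j+\mathrm{res})$. Together with (6), this yields $|S|=O(\sqrt n\log n)$ and the first two claims.

The identity $\omega-a=V^T(\lambda-\lambda_*)+B^T\nu$ and Proposition 1(a) bound the second term of (7). Applied to $\nu(\theta',\lambda)$ with $T=S$, they also bound the first term. Averaging gives $|\nu-\theta\circ a|=\tilde O(n^{-1/2})$. For the third term, use

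$$\zeta-h+\nu-Ae=-AJ^T(\lambda-\lambda_*)-(AA^T-I)\nu+B\zeta^+ .$$

On $T$, each summand on the right is a submatrix of norm $\tilde O(n^{-1/4})$ applied to a vector of norm $\tilde O(n^{-1/4})$.

Finally, at a local minimizer of a Lipschitz program, some nontrivial nonnegative combination of the objective and the active constraints has zero in its generalized gradient [18, Theorem 6.1.1]. If the objective had coefficient zero, we would get $J^T\lambda+A^T\nu=0$, with $\lambda\ne0$ because $Y$ has an interior point. This contradicts $|\nu|\le2\epsilon_j|\lambda|$, a bound that used only $|u|\le\rho$. ∎

Proposition 1(a) gives $|h_i+r_i|+|a_i|=O(n^{-1/2}\log n)$. At a stationary point, (7) with $T=\{i\}$ gives $|\zeta_i-h_i|=\tilde O(n^{-1/2})$. Choose a sufficiently large constant $q\ge4$ and set

$$K=\{i:r_i\le n^{-1/2}\log^qn\}.$$

Then $|K|=\tilde O(\sqrt n)$ and $\mathcal T\cup\mathcal B\subset K$. In addition,

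$$\zeta_i<0\text{ for all }i\notin K \tag{9}$$

at every stationary point in the ball, for the original system or any pruned one.

Now prune all columns outside $K$. Let $P_K=\binom J{A_K}$, $R_K=\binom{V_K}{B_{KK}}$, and $Q=(P_KP_K^T)^{-1}$. The pruned system takes the values $(F,\zeta)\in Y\times\mathbb R^K$ at $u$ exactly when

$$P_Ku=w:=(F-F_0,\ \zeta+r_K)-R_K\zeta^+ .$$

The shortest such $u$ is $u(F,\zeta)=P_K^TQw$. Its objective value is $H(F,\zeta)=\frac12w^TQw$. In these coordinates, define $(\lambda,\nu)=-Qw$ and $\omega=R_K^T(\lambda,\nu)$. Then $u(F,\zeta)=-J^T\lambda-A_K^T\nu$, and

$$\nabla_FH=-\lambda,\qquad \frac{\partial H}{\partial\zeta_i}=\begin{cases}-\nu_i,&\zeta_i<0,\\ \omega_i-\nu_i,&\zeta_i>0.\end{cases} \tag{10}$$

At $\zeta_i=0$ the two expressions are the left and right derivatives.

**Lemma 2.** *Let $p=(F-F_*,\zeta-h_K)$, $E=(\nu+\zeta-h_K,\ \omega-a_K)$, and $H_0=\Delta^2-\frac12|u_*|^2$. There is $\epsilon=\tilde O(n^{-1/4})$ such that, throughout $Y\times\mathbb R^K$,*

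$$H=H_0+\lambda_*^T(F_*-F)+\tfrac12|F-F_*|^2+\sum_{i\in K}\psi_i(\zeta_i)+O(\epsilon|p|^2+\epsilon^3). \tag{11}$$

*The term $\lambda_*^T(F_*-F)$ is nonnegative. The map $E$ is $O(\epsilon)$-Lipschitz, and $|E|=O(\epsilon|p|+\epsilon^2)$.*

*Proof.* Choose $\epsilon$ to bound $\|Q-I\|$, $\|R_K\|$, $|h_K|$, $|a_K|$, and $\|JJ^T-I\|^{1/2}$. For $u=u(F,\zeta)$, substitution gives

$$p':=P_K(u-u_*)=p+\big((JJ^T-I)\lambda_*,0\big)-R_K\zeta^+=p+O(\epsilon|p|+\epsilon^2).$$

We also have $(\lambda-\lambda_*,\nu)=-Qp'$ and $\omega-a_K=-R_K^TQp'$. These identities prove both claims about $E$.

Expanding the objective around $u_*$, and using $Ju=F-F_0-V_K\zeta^+$, gives

$$H=H_0+\lambda_*^T(F_*-F)+a_K^T\zeta^++\tfrac12p'^TQp' .$$

This implies (11). Nonnegativity holds because $\lambda_*$ is normal to $Y$ at $F_*$. ∎

## 3 The Embedded Formulation

### 3.1 Counting Stationary Points

We first show that every stationary point is close to a choice of critical points of the functions $\psi_i$. Signs take values in $\{-,0,+\}$.

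**Proposition 2.** *Let $u$ be stationary with $|u|\le\rho$. No other stationary point has the same sign vector of $\zeta$, and*

$$\tfrac12|u|^2=H_0+\sum_{i\in K}\psi_i(\zeta_i)+\tilde O(n^{-3/4}). \tag{12}$$

*For all but $\tilde O(n^{1/3})$ indices $i\in K$, the value $\zeta_i$ is within $n^{-2/3}$ of a critical point of $\psi_i$ with the same sign. If $u$ is a local minimizer, then it is strongly stationary, and these critical points are local minimizers.*

*Proof.* Suppose a stationary point $u'$ has the same signs. Then $F(u')-F(u)=J_\kappa(u'-u)$ for every admissible $\kappa$. Hence $-u^T(u'-u)=\lambda^T(F(u')-F(u))\le0$. Adding the symmetric inequality gives $u=u'$.

By (9), $u$ lies in the range of $P_K^T$, so $u=u(F,\zeta_K)$. By Lemma 1, the right side of (8) is $\tilde O(n^{-1/2})$. So is $F-F_*=\Pi(F+\lambda)-\Pi F_0$. Also,

$$0\le\lambda_*^T(F_*-F)\le(\lambda_*-\lambda)^T(F_*-F)=\tilde O(n^{-3/4}).$$

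Since $|p|=\tilde O(n^{-1/4})$, (12) follows from (11).

Near $u$ the original and pruned systems coincide. If $u$ is a local minimizer, then $(F,\zeta_K)$ locally minimizes $H$. By (10), $\lambda$ is normal to $Y$, and $\nu_i$ equals $0$ for $\zeta_i<0$, equals $\omega_i$ for $\zeta_i>0$, and satisfies $0\le\nu_i\le\omega_i$ for $\zeta_i=0$. This is strong stationarity.

Let $\eta=n^{-2/3}$. By (7) and Proposition 1(b), all but $\tilde O(n^{-1}\eta^{-2}+n\eta)=\tilde O(n^{1/3})$ indices in $K$ satisfy

$$|\zeta_i-h_i+\theta_ia_i|\le\eta,\qquad |\omega_i-a_i|\le\eta,\qquad \min(|h_i|,|h_i-a_i|)>\eta .$$

For such an index, $\zeta_i<0$ forces $h_i<0$, and $\zeta_i>0$ forces $h_i>a_i$. If $\zeta_i=0$, then $h_i$ lies strictly between $0$ and $a_i$, and $|a_i|>2\eta$. At a local minimizer, $\omega_i\ge0$ then forces $i\in\mathcal T$. ∎

The converse is more delicate. Our estimates allow the other neurons in $K$ to shift a given neuron by as much as its own term $a_i$, so they do not give a coordinatewise contraction. We instead impose most of the desired signs as constraints and show that the constrained minimizer is stationary without them.

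Let $\mathcal B'=\{i\in\mathcal B:\min(|h_i|,|h_i-a_i|)>n^{-11/20}\}$. Proposition 1(b) gives $|\mathcal B\setminus\mathcal B'|=O(n^{9/20})$.

**Proposition 3.** *Choose any critical point $\zeta_i^\circ$ of $\psi_i$ for $i\in\mathcal B'$, and a global minimizer $\zeta_i^\circ$ for $i\in K\setminus\mathcal B'$. There is a gate stationary point $u$ with*

$$\tfrac12|u|^2=H_0+\sum_{i\in K}\psi_i(\zeta_i^\circ)+\tilde O(n^{-3/4})$$

*whose signs agree with those of $\zeta^\circ$ at all but $\tilde O(n^{1/10})$ indices of $\mathcal B'$. If $\zeta_i^\circ\ne0$ throughout $\mathcal B'$, then $u$ is a local minimizer.*

*Proof.* Let $\eta=n^{-11/20}$, and write $|E_i|$ for the sum of the absolute values of the two components of $E$ with index $i$. Since $|\zeta_i^\circ-h_i|\le|a_i|$, Lemma 2 gives $|E(F_*,\zeta^\circ)|=\tilde O(n^{-1/2})$. Hence

$$\mathcal X=\{i\in\mathcal B':|E_i(F_*,\zeta^\circ)|>\eta/2\}$$

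has $\tilde O(n^{1/10})$ elements. For $i\in\mathcal B'\setminus\mathcal X$, confine $\zeta_i$ to $\{0\}$ if $\zeta_i^\circ=0$, and otherwise to the closed half-line of the same sign as $\zeta_i^\circ$.

By (11), $H\ge H_0+\frac14|p|^2-O(\epsilon^2)$, while $H(F_*,\zeta^\circ)\le H_0+O(\epsilon^2)$. So $H$ has a global minimizer $(F,\zeta)$ subject to these constraints and $F\in Y$, and there $|p|=O(\epsilon)$.

Put $d_i=\psi_i(\zeta_i)-\psi_i(\zeta_i^\circ)$. We have $d_i\ge0$ outside $\mathcal X$, and $d_i\ge-a_i^2=-\tilde O(1/n)$ on $\mathcal X$. Comparing the two points in (11) gives

$$|F-F_*|^2+\sum_{i\in K}|d_i|=\tilde O(n^{-3/4}), \tag{13}$$

as well as the stated objective value.

We next bound $|\zeta-\zeta^\circ|$. Every index satisfies $(\zeta_i-\zeta_i^\circ)^2\le4d_i+16a_i^2$. We use this for the $O(n^{3/8})$ indices that lie in $\mathcal X$ or have $o_i\le n^{-5/8}$. Two cases remain.

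1. If $i$ is confined or $a_i\ge0$, then $\psi_i$ is strongly convex on its domain with minimizer $\zeta_i^\circ$. Thus $(\zeta_i-\zeta_i^\circ)^2\le2d_i$.
2. Otherwise $\psi_i$ is the minimum of two parabolas of curvature one. Their vertices are $|a_i|$ apart, their heights differ by $|a_i|o_i$, and $\zeta_i^\circ$ is the lower vertex. Thus $(\zeta_i-\zeta_i^\circ)^2\le\max(4,2|a_i|/o_i)\,d_i=\tilde O(n^{1/8})\,d_i$.

Summing and using (13) gives $|\zeta-\zeta^\circ|^2=\tilde O(n^{-5/8})$. By the Lipschitz bound in Lemma 2, $E$ changes by $\tilde O(n^{-9/16})=o(\eta)$ between the two points. Therefore $|E_i(F,\zeta)|<\eta$ for every confined index.

If a confined index has $\zeta_i=0$, then $h_i<-\eta$ and $h_i-a_i>\eta$ imply

$$\omega_i<\nu_i<0 .$$

By (10), moving $\zeta_i$ in either direction would decrease $H$. So no half-line constraint is active. For an index confined to $\{0\}$, the same inequalities give $\nu_i=\theta_i\omega_i$ with $\theta_i\in(0,1)$. For every other index, optimality and (10) supply an admissible $\theta_i$ with $\nu_i=\theta_i\omega_i$. They also show that $\lambda$ is normal to $Y$.

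Thus $u=u(F,\zeta)$ is gate stationary for the pruned system. If no index is confined to $\{0\}$, then $(F,\zeta)$ locally minimizes $H$ on $Y\times\mathbb R^K$, and so $u$ is a local minimizer of the pruned problem. Since $|u|=O(1)$, (9) shows that the pruned and original systems coincide near $u$. ∎

We can now count.

**Theorem 1.** *The ball $|u|\le\rho$ contains $3^{(1+o(1))k}$ stationary points and $3^{(1+o(1))k}$ gate stationary points. At each of them, the gradients of the biactive neurons are linearly independent.*

*Proof.* By Proposition 2, a stationary point is determined by its signs on $\mathcal B$ and on an exceptional subset of $K$ of size $\tilde O(n^{1/3})$. This gives at most $3^{|\mathcal B|}\exp(\tilde O(n^{1/3}))$ points.

Proposition 3 gives a gate stationary point for each of $3^{|\mathcal B'|}$ choices. One point can arise from at most $\exp(\tilde O(n^{1/10}))$ choices. Both counts now follow from Proposition 1(c).

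On any adjacent piece, the Jacobian of $\zeta_K$ is $(I-B_{KK}\operatorname{diag}\theta_K)^{-1}A_K$. It has full row rank by Proposition 1(a). ∎

The general position hypothesis of [1] therefore holds at all these points. Every binary admissible pattern occurs nearby, so they are exactly the Clarke stationary points of the Lagrangian of (1).

### 3.2 Convergence Behavior

A solver that treats $F$ as smooth evaluates a Jacobian $J_\kappa$ with binary gates. This includes the usual automatic differentiation conventions at a kink. The next result determines its best possible KKT residual, over feasible and infeasible points and over all multipliers.

**Theorem 2.** *The infimum of*

$$|u+J_\kappa^T\lambda|+|F(u)-\Pi(F(u)+\lambda)|$$

*over $|u|\le\rho$, $\lambda\in\mathbb R^m$, and admissible $\kappa\in\{0,1\}^N$ equals $(1+o(1))\Delta\sqrt{\gamma/3}$.*

*Proof.* The claimed value has order $n^{-1/4}$, so for the lower bound we may assume the hypothesis of Lemma 1. Let $i\in\mathcal T$. If $\theta_i=0$, then $\zeta_i\le0$, and if $\theta_i=1$, then $\zeta_i\ge0$. In both cases,

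$$|\zeta_i-h_i+\theta_ia_i|\ge\min(h_i,a_i-h_i).$$

Since $\|A_{\mathcal T}\|\le1+o(1)$, (7) and Proposition 1(c) give $|e|\ge(1-o(1))\Delta\sqrt{\gamma/3}$.

For the upper bound, take a local minimizer from Proposition 3, with its multiplier $\lambda$ and gates $\theta$. Define $\theta'$ by replacing each biactive gate by $1_{h_i>a_i/2}$. By (7), the new residual is

$$|A^T(\nu(\theta',\lambda)-\nu(\theta,\lambda))|\le(1+o(1))\Big(\sum_{\zeta_i=0}(\theta_i'a_i-h_i)^2\Big)^{1/2}+\tilde O(n^{-1/2}).$$

A trapped neuron contributes $\min(h_i,a_i-h_i)^2$ to the sum. By Proposition 2, the other biactive neurons contribute $\tilde O(n^{-2/3})$ in total. Proposition 1(c) completes the proof. ∎

A stopping test on this residual with tolerance $o(n^{-1/4})$ is thus never met in the ball, whatever algorithm generates the iterates.

## 4 The Lifted Formulations

### 4.1 Complementarity Constraints

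Strong stationarity excludes the middle critical point of a bistable neuron. Define the *gap* of a feasible point as $|u|/\mathrm{OPT}-1$.

**Theorem 3.** *In the ball $|u|\le\rho$, the strongly stationary points are exactly the local minimizers, and the following statements hold.*

1. *There are $2^{(1+o(1))k}$ of them, and each has $(1+o(1))k$ biactive neurons.*
2. *The largest gap among them is $(1+o(1))\gamma$.*
3. *All but a fraction $o(1)$ of them have gap $(\frac12+o(1))\gamma$.*

*Proof.* The equivalence follows from Section 2.1 and Proposition 2. The counting argument of Theorem 1, now with two choices per bistable neuron, gives $2^{|\mathcal B|}\exp(O(n^{9/20}))$ local minimizers. Each biactive set differs from $\mathcal T$ in $\tilde O(n^{1/3})$ elements. This proves statement 1.

Let $H_1=H_0+\sum_{i\in K}\min\psi_i$. Proposition 3 gives a feasible point of bounded norm, so every global minimizer lies in the ball. That proposition and (12) give

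$$\tfrac12\mathrm{OPT}^2=H_1+\tilde O(n^{-3/4})=\tfrac12\Delta^2+o(1). \tag{14}$$

For a local minimizer $u$, let $U\subset\mathcal B$ contain the indices where $\zeta_i$ has the sign of the higher local minimum of $\psi_i$, with ties broken in a fixed way. On $K$, the quantities $\zeta_i,h_i,a_i$ are $\tilde O(n^{-1/2})$. So each exceptional index in Proposition 2 contributes an error $\tilde O(1/n)$, and

$$\tfrac12|u|^2=H_1+\sum_{i\in U}|a_i|o_i+\tilde O(n^{-2/3}). \tag{15}$$

By Proposition 1(c), the sum is at most $(1+o(1))\Delta^2\gamma$. Choosing every higher minimum in Proposition 3 attains this bound, since $\mathcal B\setminus\mathcal B'$ contributes only $\tilde O(n^{-11/20})$. With (14), this proves statement 2.

Fix $\delta>0$. The weights $|a_i|o_i$ are $\tilde O(1/n)$. By Hoeffding's inequality, the sum in (15) differs from half its maximum by more than $\delta\gamma$ for at most a fraction $\exp(-\sqrt n/\log^Cn)$ of the subsets $U$. Each $U$ corresponds to at most $\exp(\tilde O(n^{1/3}))$ local minimizers. Comparison with their total number proves statement 3. ∎

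Thus only a fraction $(2/3)^{(1+o(1))k}$ of the stationary points of the embedded formulation are strongly stationary.

### 4.2 Warmstarting

The vectors $h$ and $a$ are computed by one network evaluation, one projection onto $Y$, one backward pass, and one forward derivative pass. They identify an activation pattern that is better than almost every local minimizer.

**Proposition 4.** *Add to (1) the constraints $\zeta_i\ge0$ if $h_i>a_i/2$ and $\zeta_i\le0$ otherwise. The resulting convex quadratic program is feasible, and its solution has gap $\tilde O(n^{-3/4})=o(\gamma)$.*

*Proof.* For $i\in K$, the function $\psi_i$ has a global minimizer $\zeta_i^\circ$ that obeys the prescribed sign constraint. Let $u=u(F_*,\zeta^\circ)$. By (11) and (14), $\frac12|u|^2=\frac12\mathrm{OPT}^2+\tilde O(n^{-3/4})$. Outside $K$ we have $h_i<-|a_i|$, so it remains to show that $\zeta_i<0$ there.

The vectors $p$ and $(\zeta^\circ)^+$ are supported on $\{i:h_i\ge-|a_i|\}$. This set has $O(\sqrt n\log n)$ elements, and their entries are $O(n^{-1/2}\log n)$. For $i\notin K$, Proposition 1(a) and $Qp'=p+O(\epsilon^2)$ give

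$$\zeta_i-h_i=A_iP_K^TQp'+B_{iK}(\zeta^\circ)^+=O(n^{-1/2}\log^3n).$$

Since $r_i>n^{-1/2}\log^4n$, we obtain $\zeta_i<0$. ∎

### 4.3 Mixed-Integer Sets

The MIP keeps the affine equations of the network and replaces each ReLU by

$$0\le y_i\le M_i^+\kappa_i,\qquad 0\le y_i-z_i\le M_i^-(1-\kappa_i),\qquad \kappa_i\in\{0,1\}.$$

We allow any constants $M_i^\pm\ge0$ such that $-M_i^-\le z_i(u)\le M_i^+$ for $|u|\le2\Delta$, including the tightest ones. They remain fixed throughout the tree. A tree that branches on the variables $\kappa_i$ *certifies level $t$* if no leaf's continuous relaxation has a feasible point with $|u|<t$.

**Theorem 4.** *For every fixed $c\in(0,1]$, the smallest tree that certifies level $c\cdot\mathrm{OPT}$ has $\exp(\Theta(n^{2/3}))$ nodes.*

*Proof. Upper bound.* Branch in layer order, and close a node when its relaxation has no point with $|u|<\mathrm{OPT}$. Nodes with all variables fixed are closed.

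At an open node, take a relaxed solution with $|u|<\mathrm{OPT}$. Because of the branching order, every fixed neuron takes its true value at $u$. The set $T$ of fixed neurons with $\kappa_i\ne s_i$ is therefore contained in $S$, so $|r_T|^2\le C$ by (6). With $t=n^{2/3}$, the number of such sets is at most

$$e^{Ct}\prod_i\big(1+e^{-tr_i^2}\big)\le\exp\Big(Ct+Cn^{2/3}\sum_{j\ge0}(j+1)e^{-j^2}\Big)=\exp(O(n^{2/3})),$$

by Proposition 1(b). A node is determined by its depth and $T$, which proves the upper bound.

*Lower bound.* Fix a ball of radius $3\delta$ in $Y$, with center $y^\circ$. Cover the bounded range of $y^\circ-F_0$ by finitely many fixed balls of radius $\delta$, and let $\mathcal O$ be one that contains $y^\circ-F_0$.

For a neuron in layer $L$, the vector $V_i$ is a column of $W^{L+1}$. Given the earlier layers, the pairs $(g_i,\sqrt n\,V_i)$ are i.i.d. Gaussians with independent coordinates of variance $\Theta(1)$. Apply binomial concentration to each ball of the cover. For every sufficiently small constant $c_1$, it gives a set $T$ of $\lfloor c_1n^{2/3}\rfloor$ neurons in layer $L$ with

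$$r_i\le n^{-1/3},\qquad \sqrt n\,V_i\in\mathcal O .$$

In particular, $|r_T|\le\sqrt{c_1}$.

For bounded $u$, (6) gives $|S|=O(n^{2/3})$. Proposition 1(a) then gives $\zeta_T(A_T^T\xi)=-r_T+\xi+o(|\xi|)$, uniformly for bounded $\xi$. So the continuous map $\xi\mapsto\xi-\zeta_T(A_T^T\xi)$ takes the ball of radius $2|r_T|$ into itself. By Brouwer's theorem there is $u^\circ$ with $|u^\circ|\le3\sqrt{c_1}$ at which every neuron of $T$ is biactive. Choose $c_1$ small enough that $|u^\circ|<c\cdot\mathrm{OPT}$ and $|F(u^\circ)-F_0|\le\delta$.

The same estimate, with $\xi$ equal to $\pm\Delta$ times a coordinate vector, shows that $M_i^\pm\ge\Delta/2$ for $i\in T$.

Fix the binary variables outside $T$ consistently with $u^\circ$. All $2^{|T|}$ completions are consistent with $u^\circ$, and each leads to a leaf. Suppose such a leaf leaves free a set $T'\subset T$ with $|T'|\ge4\sqrt n/\Delta$. Keep $u=u^\circ$ and the true activations outside $T'$. On $T'$, set

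$$\kappa_i=\tfrac12,\qquad y_i=\sqrt n/|T'|\le\Delta/4 .$$

All relaxed neuron constraints hold. The output is $F(u^\circ)$ plus an average of points of $\mathcal O$, so it is within $3\delta$ of $y^\circ$ and lies in $Y$. This contradicts certification.

Each leaf therefore receives at most $2^{4\sqrt n/\Delta}$ completions. There are at least $2^{|T|-4\sqrt n/\Delta}=\exp(\Omega(n^{2/3}))$ leaves. ∎

## 5 Conclusions and Future Research

On random deep networks, each formulation of [1] meets a different obstacle. Trapped neurons keep the residual of the embedded formulation away from zero. Bistable neurons give the MPCC many nearly optimal solutions and give the embedded formulation far more stationary points that are not minimizers. Branch and bound must resolve the larger set of order $n^{2/3}$ neurons that a perturbation of constant size can switch.

Formula (2) also quantifies the effect of depth. With zero biases and $N$ neurons divided equally among $L$ layers,

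$$k=\frac{\Delta\sqrt{LN}}{\sqrt2\,\pi},\qquad \gamma=\frac{\Delta L^{3/2}}{\sqrt2\,\pi\sqrt N}.$$

For a fixed number of neurons, deeper networks have more local minimizers and larger gaps.

These conclusions agree qualitatively with the experiments in [1], but our theorems do not cover the trained weights and active pixel bounds used there. Extending them to that setting, to input dimensions much smaller than the width, and to branch and bound with cutting planes is left for future work.

## References

1. D. Yang, P. Balaprakash, S. Leyffer. Modeling design and control problems involving neural network surrogates. arXiv:2111.10489, 2021.
2. A. Daniely, H. Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. arXiv:2010.14927, 2020.
3. S. Bubeck, Y. Cherapanamjeri, G. Gidel, R. Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. arXiv:2104.03863, 2021.
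4. P. L. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. arXiv:2106.12611, 2021.
5. A. Montanari, Y. Wu. Adversarial examples in random neural networks with general activations. arXiv:2203.17209, 2022.
6. A. Daniely, I. Mehalel. Most convolutional networks suffer from small adversarial perturbations. arXiv:2602.03415, 2026.
7. S. Di Lillo. Critical points of random neural networks. arXiv:2505.17000, 2025.
8. L. Tian, A. M.-C. So. Testing approximate stationarity concepts for piecewise affine functions. arXiv:2501.03224, 2025.
9. M. Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375, 2026.
10. H. Scheel, S. Scholtes. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. *Math. Oper. Res.* 25, 2000.
11. M. Fischetti, J. Jo. Deep neural networks and mixed integer linear optimization. *Constraints* 23, 2018.
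12. A. Griewank, A. Walther. First- and second-order optimality conditions for piecewise smooth objective functions. *Optim. Methods Softw.* 31, 2016.
13. L. C. Hegerhorst-Schultchen, C. Kirches, M. C. Steinbach. On the relation between MPECs and optimization problems in abs-normal form. *Optim. Methods Softw.* 35, 2020.
14. B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. arXiv:1812.05994, 2018.
15. R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28, 2008.
16. V. Chvátal. Hard knapsack problems. *Oper. Res.* 28, 1980.
17. S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.
18. F. H. Clarke. *Optimization and Nonsmooth Analysis.* Wiley, 1983.
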